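# The linear discriminant function under unknown infinitely divisible noise

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how to compute Fisher's discriminant functions from unlabelled data when a fixed number of populations are translates of one unknown infinitely divisible distribution. This distribution need not be elliptical or symmetric, and the populations may overlap heavily. We assume weights bounded below, bounded kurtosis, and a tail condition in the discriminant directions. In all sufficiently large dimensions $d$, we recover the distribution of the means to any fixed accuracy, in time polynomial in $d$, in three cases: the means form a well-conditioned simplex and no weight exceeds $1/2$; the noise is self-decomposable; or the means have a typical orientation, when the tail condition is automatic. In the first case the bound $1/2$ cannot be raised. If in that case the weights stay away from $1/2$, or there are two equiprobable populations, then $n\ge d^C$ observations give error $O(\sqrt{d/n})$, the order attained with labels.

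*Keywords:* Classification; Cumulants; Infinite divisibility; Kurtosis coefficient; Polynomial-time estimation

## 1. Introduction

Fisher (1936) discriminates between populations with means $\mu_j$ and common covariance matrix $V$ by projecting onto the vectors $V^{-1}(\mu_j-\mu_k)$. These are usually estimated from labelled observations. Peña and Prieto (2000) showed that, for two equiprobable normal populations, labels are unnecessary: the projection of least kurtosis is Fisher's. They extended this to elliptical populations whose kurtosis is large enough. This raises the question of how little must be known about the populations for the discriminant functions to remain computable.

Later exact results keep a symmetry assumption. Tyler et al. (2009) and Peña et al. (2010) treat several elliptical populations, and Radojičić et al. (2021) give asymptotic theory for two normal ones. Wang et al. (2020) give an efficient algorithm for two leptokurtic elliptical populations. Hunter et al. (2007) and Loperfido (2013) use central symmetry and, for two populations, need unequal weights. In high dimension, overlapping populations can be learned in polynomial time if they are normal (Belkin and Sinha, 2010; Moitra and Valiant, 2010), have known independent blocks (Anandkumar et al., 2012), or are translates of a known law with slowly decaying characteristic function (Kalavasis et al., 2026). Bakshi et al. (2024) allow a wide nonparametric class, but need well-separated populations and quasi-polynomial time.

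We will allow the common noise to be an unknown infinitely divisible vector. Every projection of such a vector has kurtosis at least 3, so this continues the leptokurtic case of Peña and Prieto without ellipticity. The class contains the normal, Student and generalized hyperbolic laws, shot noise, and linear images of any number of independent gamma, logistic or Poisson variables. Its nuisance parameter is a measure on $\mathbb R^d$.

Assume a fixed number of populations, weights bounded below, bounded kurtosis and a tail condition in the discriminant directions. For large $d$, Theorem 1 recovers the distribution of the means in polynomial time, in each of three cases described in Section 2. Theorem 2 attains the error of order $\sqrt{d/n}$ when the means form a well-conditioned simplex and either all weights stay below $1/2$ or both equal $1/2$. To our knowledge, these are the first polynomial-time results for overlapping populations whose unknown noise has neither symmetry nor independent coordinates. The exponents come from a compactness argument and are not explicit. Theorem 3 gives an absolute exponent for two equiprobable populations, under a fourth-order condition that holds for most orientations.

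The proofs use a matrix of cumulants which is positive semidefinite for the noise and to which the means add a term of bounded rank. A negative eigenvalue can therefore only come from the means, however large the contribution of the noise. The positivity is a classical consequence of the Lévy–Khintchine formula. Other ingredients also have precedents: eigenmatrices of cumulants (Cardoso, 1990), the log-characteristic function at random points (Goyal et al., 2014), Gaussian damping (Anderson et al., 2015), energy increments (Frieze and Kannan, 1999), reduction of normal mixtures to bounded dimension (Anderson et al., 2024), and deconvolution from Fourier zeros (Lane and Bates, 1987).

## 2. The model

We observe independent copies of $x=\mu_J+z\in\mathbb R^d$. The label $J\in\{1,\dots,p\}$ has probabilities $\alpha_j$, and $G$ denotes the law of $\mu_J$. The noise $z$ is independent of $J$, centred and infinitely divisible, with nonsingular covariance matrix $V$. Let $B$ be the covariance matrix of $G$.

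Assumptions and errors refer to standardized coordinates, in which $Ex=0$ and $V+B=I$. The algorithms are not given these coordinates. In them the discriminant space is $F=\operatorname{span}\{\mu_j\}$, and $\Pi$ denotes the orthogonal projection onto $F$. We write $|\cdot|$ for Euclidean and Frobenius norms and $\|\cdot\|$ for the operator norm. Running times count real arithmetic operations.

For standard facts on infinite divisibility see Sato (1999). There are a matrix $A\succeq0$ and a Lévy measure $\nu$ such that

$$\log\varphi_z(t)=-\tfrac12t'At+\int(e^{it'y}-1-it'y)\,\nu(dy),\qquad V=A+\int yy'\,\nu(dy). \tag{1}$$

The characteristic function of $x$ is

$$\varphi=P\varphi_z,\qquad P(t)=\sum_j\alpha_je^{it'\mu_j},\qquad |\log\varphi_z(t)|\le |t|^2/2. \tag{2}$$

Fix a constant $K\ge4$, as large as desired. We use two regularity conditions.

**(A)** $\alpha_j\ge1/K$ for all $j$, and $E(u'x)^4\le K$ for all unit vectors $u$.

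**(T)** $\int(u'y)^2\exp(|u'y|/K-|y|^2/d)\,\nu(dy)\le K$ for all unit vectors $u\in F$.

Since $B\preceq I$, (A) gives $|\mu_j|^2\le K$. Condition (T) holds, with a suitable constant, if the projections $u'z$, $u\in F$, have a bounded exponential moment. Indeed, that bounds $\int(\cosh(s\,u'y)-1)\,d\nu$ for some $s>0$.

We consider three cases.

**(a)** $B$ has $p-1$ eigenvalues at least $1/K$, and all $\alpha_j\le1/2$.

**(b)** For each unit $u\in F$, the Lévy measure of $u'z$ has a density at most $K|s|^{-3}$.

**(c)** $\int a^2e^{\xi^2/K}\,d\nu\le K$, where $a=|y|/\sqrt d$ and $\xi=|\Pi y|/a$.

Case (a) puts no further restriction on the noise. Cases (b) and (c) allow unequal weights of any size permitted by (A), and affinely dependent means.

Case (b) covers all noise whose projections are self-decomposable. Their Lévy densities have the form $k(s)/|s|$ with $k$ decreasing away from zero, so $1\ge\operatorname{Var}(u'z)\ge k(s)s^2/2$. This includes the generalized hyperbolic laws (Halgreen, 1979).

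Case (c) holds for most orientations of the means, whatever the noise. To see this, use coordinates with $V=I$, so that $\int a^2d\nu\le1$, and rotate the means at random. By Jensen's inequality, $Ee^{\xi^2/4}\le Ee^{\chi^2_p/4}=2^{p/2}$. Hence (c) fails for a fraction at most $2^{p/2}/K$ of the rotations. Passing to standardized coordinates contracts $F$ and fixes $F^\perp$, which decreases both $a$ and $\xi$. For elliptical noise the integral does not depend on the rotation, so (c) always holds if $K\ge2^{p/2}$. Finally, (c) implies (T) with constant $K_1=2K^2$, because $|u'y|\le a\xi$ and $a\xi/K_1-a^2\le\xi^2/(4K_1^2)$.

For $\lambda\ge1$, let $z_\lambda$ be the vector obtained from (1) by replacing $\nu$ with

$$\nu_\lambda(dy)=e^{-\lambda|y|^2/d}\,\nu(dy).$$

It has moments of all orders. In case (c), for unit $u\in F$,

$$\int(u'y)^4\,d\nu_\lambda\le\lambda^{-1}\int a^2\xi^4\,d\nu\le2K^3/\lambda. \tag{3}$$

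For a law with cumulant tensors $\kappa_k$, define the *cumulant matrix* $H_m$ by

$$\langle H_mf,f\rangle=\sum_{k,l=1}^m\langle\kappa_{k+l},f_k\otimes f_l\rangle,$$

where $f=(f_1,\dots,f_m)$ and $f_k$ is a symmetric tensor of order $k$. By (1),

$$\langle H_m(z_\lambda)f,f\rangle=f_1'Af_1+\int\Big(\sum_k\langle f_k,y^{\otimes k}\rangle\Big)^2d\nu_\lambda\ge0. \tag{4}$$

Taking $f_2=uu'$ and the other $f_k$ zero gives the bound 3 for the kurtosis coefficient.

## 3. A property of the cumulant matrix

We first show that the large jumps of the noise can be damped without disturbing the means.

**Lemma 1.** *Assume (A), and fix $m$, $\lambda\ge1$ and $\eta>0$. Let $d$ be large enough in terms of $p,K,m,\lambda,\eta$. From $O(d^{4m+5})$ observations and in $d^{O(m)}$ operations, one can compute a symmetric matrix $\hat H$ such that, with probability at least $0.99$,*

$$\|\hat H-H_m(G)-H_m(z_\lambda)\|\le\eta. \tag{5}$$

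**Proof.** Constants may depend on the fixed parameters. Standardize using the mean and covariance matrix of a first batch of $n_0=d^{4m+5}$ observations. By (A), their mean squared errors are $O(d^2/n_0)$. Exact standardized coordinates are unique up to an orthogonal map. Choose this map so that the new data have the form $Rx+b$ with $R$ positive definite. With probability tending to one, $\|R-I\|+|b|\le d^{-2m-1}$.

The characteristic function of $Rx+b$ then differs from $\varphi(t)$ by at most $|t|d^{-2m-1}$. By Hoeffding's inequality, a second batch estimates $\varphi$ to within $O(d^{-2m-1})$ at polynomially many prescribed points of bounded norm.

Let $g$ be standard normal, let $\sigma^2=2\lambda/d$, and let $h_k(g)$ be the $k$th Hermite tensor. For $2\le k\le2m$ put

$$S_k(f)=(i\sigma)^{-k}E[f(\sigma g)h_k(g)].$$

Gaussian integration by parts gives $S_k(f)=i^{-k}E\nabla^kf(\sigma g)$ for polynomials and imaginary exponentials. Applied to the integrand of (1), this yields $y^{\otimes k}e^{-\lambda|y|^2/d}$. Fubini's theorem therefore gives

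$$S_k(\log\varphi_z)=\kappa_k(z_\lambda).$$

The function $\log P$ depends only on $\Pi t$, and is analytic and bounded for complex $|\Pi t|\le c$. Let $q$ be its Taylor polynomial of degree $4m$. Since $\dim F<p$, we have $S_k(q)=\kappa_k(G)+O(\sigma^2)$.

Draw $N=d^{4m+1}$ independent copies $g_l$ of $g$. We estimate $\kappa_k(G)+\kappa_k(z_\lambda)$ by the real part of

$$\frac1N\sum_l(i\sigma)^{-k}\log\varphi(\sigma g_l)\,h_k(g_l), \tag{6}$$

with the values of $\log\varphi$ estimated from the data. Note that $|h_k(g)|\le C(|g|^2+d)^{k/2}$. With probability tending to one, $|g_l|^2\le2d$ and $|\Pi g_l|\le\log d$ for all $l$, and then $\sigma^{-k}|h_k(g_l)|\le Cd^{2m}$. There are three errors to bound.

First, on each segment $[0,\sigma g_l]$, (2) gives $|\varphi|\ge e^{-2\lambda}/2$. Also $\varphi$ is 1-Lipschitz. Its continuous logarithm is thus a sum of principal logarithms of ratios at a bounded number of equally spaced points. It is estimated to within $O(d^{-2m-1})$, which changes (6) by $O(1/d)$.

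Second, replacing $\log P$ by $q$ changes (6) by at most $Cd^{2m}(\sigma\log d)^{4m+1}=o(1)$.

Third, after this replacement the terms of (6) are independent, with mean $S_k(q+\log\varphi_z)$ and mean square $O(d^{4m})$. Their average has mean squared error $O(1/d)$.

Arranging the estimates in a matrix proves (5). $\square$

Let $\mathcal G$ be the set of centred laws with at most $p$ atoms, all in the ball of radius $\sqrt K$. The next lemma searches this set without enumerating it.

**Lemma 2.** *Suppose $G\in\mathcal G$ and (5) holds. In $Cd^{O(m)}$ operations, where $C=C(p,K,m,\eta)$, one can find $\hat G\in\mathcal G$ such that*

$$H_m(z_\lambda)+H_m(G)-H_m(\hat G)\succeq-4\eta I,\qquad E_{\hat G}|y|^2\le E_G|y|^2+\eta. \tag{7}$$

**Proof.** Let $L=L(m,K)$ bound $\|H_m\|$ on $\mathcal G$, and set $\tau=\eta/(4Lm^2\sqrt p)$. We build increasing subspaces $W_s$, with orthogonal projections $\Pi_s$, starting from $W_0=\{0\}$.

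Given $W_s$, take a finite net of the laws in $\mathcal G$ supported on $W_s$. Make it fine enough to approximate both $H_m$ and $E|y|^2$ to within $\eta$. Accept a law $G^*$ of the net if $\hat H-H_m(G^*)\succeq-3\eta I$.

For each rejected law take a unit eigenvector $f$ of this matrix with eigenvalue below $-3\eta$. Write each $f_k$ as a $d\times d^{k-1}$ matrix $M_k$. Adjoin to $W_s$ the left singular vectors of $M_k$ with singular value above $\tau$, of which there are at most $\tau^{-2}$. Doing this for all rejected laws gives $W_{s+1}$.

Perform $\lceil\tau^{-2}\rceil$ steps and return the accepted law of least second moment. By induction, the dimensions of the subspaces and the sizes of the nets are bounded independently of $d$.

Every accepted law satisfies the first inequality in (7). Let $G_s$ be the image of $G$ under $\Pi_s$. Projection decreases the second moment, so it suffices to show that at some step the net point approximating $G_s$ is accepted.

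Suppose it is rejected at step $s$, with eigenvector $f$. By (4) and (5),

$$\langle(H_m(G)-H_m(G_s))f,f\rangle<-\eta.$$

Let a bar denote the action of a matrix on $f$ through its tensor powers. Then $H_m(G)=\bar\Pi H_m(G)\bar\Pi$ and $H_m(G_s)=\bar\Pi_sH_m(G)\bar\Pi_s$. Consequently

$$\eta<2L\,|\bar\Pi(f-\bar\Pi_sf)|\le2L\sum_{k=1}^m k\,|\Pi(I-\Pi_s)M_k|,$$

where the last step telescopes $\Pi^{\otimes k}-(\Pi\Pi_s)^{\otimes k}$ and uses the symmetry of $f_k$. Now $\|M_k\|\le1$, $\|(I-\Pi_{s+1})M_k\|\le\tau$ and $\operatorname{rank}\Pi<p$. Hence

$$\eta<2Lm^2\big(|\Pi(\Pi_{s+1}-\Pi_s)|+\tau\sqrt p\big),$$

that is, $|\Pi(\Pi_{s+1}-\Pi_s)|^2>p\tau^2$. The projections $\Pi_{s+1}-\Pi_s$ are mutually orthogonal, so these squared norms sum to at most $\dim F<p$. Rejection therefore cannot occur at every step. $\square$

We next show that (7) determines $G$ in the limit. We use the theorem of Nussbaum (1965): a linear functional $\mathcal L$ on the real polynomials in $r$ variables is integration against a positive measure if $\mathcal L(f^2)\ge0$ for all $f$ and $\sum_k\mathcal L(y_j^{2k})^{-1/2k}=\infty$ for each coordinate $y_j$.

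**Lemma 3.** *Let $G,G^*$ be centred laws on $\mathbb R^r$ with at most $p$ atoms. Let $z$ be centred and infinitely divisible, with $Ee^{c|z|}<\infty$ for some $c>0$. Suppose that*

$$H_m(z)+H_m(G)-H_m(G^*)\succeq0\quad\text{for all }m.$$

*Then $G^*=G$ in either of the following cases:*

*(i) $G$ has $p=r+1$ affinely independent atoms, with weights at most $1/2$;*

*(ii) the Lévy measure of every projection $u'z$ has no atoms.*

**Proof.** Let $P,P^*$ be the characteristic functions of $G,G^*$. Near zero, $h=\log\varphi_z+\log P-\log P^*$ is analytic. Thus $c_k=\kappa_k(z)+\kappa_k(G)-\kappa_k(G^*)$ satisfies $|c_k|\le k!\,C^k$.

On polynomials without constant or linear terms, define $\mathcal L$ by $\mathcal L\langle f_k,y^{\otimes k}\rangle=\langle c_k,f_k\rangle$. For each $u$, the functional $f\mapsto\mathcal L((u'y)^2f)$ is nonnegative on squares by hypothesis. By Nussbaum's theorem it is given by a finite measure $\rho_u$, which has an exponential moment by the bound on $c_k$. Comparing Taylor series,

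$$\partial_u^2h(t)=-\int e^{it'y}\,\rho_u(dy). \tag{8}$$

By polarization, all second derivatives of $h$ extend analytically to a tube $|\operatorname{Im}t|<c_1$. The tube is convex, so $h$ extends too. So does $\log\varphi_z$, after decreasing $c_1$. On the tube,

$$P\varphi_z=P^*e^h. \tag{9}$$

In particular, $P$ and $P^*$ have the same complex zeros there.

(i) Use coordinates $t_j=t'(\mu_j-\mu_p)$, $j\le r$, and put $\zeta_j=e^{it_j}$. The zeros of $P$ are those of

$$\ell(\zeta)=\alpha_p+\sum_{j\le r}\alpha_j\zeta_j.$$

There is a real zero, because the $\alpha_j$ are the side lengths of a closed, possibly flat, polygon.

Group the frequencies of $P^*$ modulo $\mathbb Z^r$. This gives $P^*(t)=\sum_\gamma e^{i\gamma't}Q_\gamma(\zeta)$ with nonzero Laurent polynomials $Q_\gamma$. The zeros of $P$ in the tube are invariant under $2\pi\mathbb Z^r$, and distinct characters of this group are linearly independent. Each $Q_\gamma$ therefore vanishes on a nonempty relatively open part of the hyperplane $\ell=0$, and so is divisible by $\ell$.

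The Newton polytope of $Q_\gamma$ thus has the standard simplex as a Minkowski summand. It has dimension $r$ and at least $p$ vertices. As $P^*$ has at most $p$ terms, there is only one $\gamma$, and its polytope is a simplex. Its outer facet normals include those of its summand, so it is a translate of $k$ times the standard simplex, for an integer $k\ge1$.

In particular, $G^*$ has $p$ affinely independent atoms and $P^*$ has a real zero. Exchanging $G$ and $G^*$ shows that $1/k$ is also an integer. Hence $k=1$, and $Q_\gamma$ is a monomial times $\ell$. So $G^*$ is a translate of $G$, and both are centred.

(ii) Fix $u$ and restrict all functions to the real line $t=su$. By (1) and (8), off the zeros of $P$,

$$(\log P-\log P^*)''(s)=-\int e^{isy}\,(\rho-\rho_z)(dy).$$

Here $\rho$ and $\rho_z$ are finite positive measures on $\mathbb R$, and $\rho_z$ has no atom except possibly at zero.

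After multiplication by $(PP^*)^2$, the left side is a finite sum of exponentials. Let $D$ be the finitely supported measure with transform $(PP^*)^2$. Then $D*(\rho-\rho_z)$ is finitely supported, so $D$ convolved with the continuous part of $\rho-\rho_z$ is zero. Since $PP^*$ has isolated zeros, that continuous part vanishes. Thus $\rho-\rho_z$ is nonnegative away from zero, and (9) gives

$$P(s)=P^*(s)\,e^{-bs^2/2}\,\psi(s).$$

Here $b$ is real and $\psi$ is a centred infinitely divisible characteristic function without normal part, so $\log\psi(s)=o(s^2)$.

By almost periodicity, $P$ and $P^*$ both tend to 1 along some sequence $s\to\infty$. This forces $b=0$. The law with transform $\psi$ is then a convolution factor of a bounded law, and a bounded infinitely divisible law is degenerate. Hence $P=P^*$ on every line through zero. $\square$

**Theorem 1.** *Fix $p$, $K$ and $\varepsilon>0$. There are a constant $C$ and an algorithm which, for every $d\ge C$, uses at most $d^C$ unlabelled observations and operations and returns a law $\hat G$ with at most $p$ atoms. If (A), (T) and one of (a), (b), (c) hold, then with probability at least $0.99$ the quadratic Wasserstein distance satisfies*

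$$\mathcal W_2(\hat G,G)\le\varepsilon.$$

**Proof.** Apply Lemmas 1 and 2 with $m=\lambda=1/\eta=k$. We claim that, for some $k=k(p,K,\varepsilon)$, (7) implies $\mathcal W_2(\hat G,G)\le\varepsilon/2$ in every dimension. This suffices, since the change from sample to exact standardization costs $o(1)$.

If the claim fails, choose a counterexample for each $k$. Along a subsequence, the same case holds throughout and $\dim F=r$ is constant. Identify each $F$ with $\mathbb R^r$. By (T), for unit $u\in F$ and $l\ge3$,

$$|\kappa_l(u'z_\lambda)|\le(l-2)!\,K^{l-1},$$

and the variance is at most 1. The vectors $\Pi z_\lambda$ therefore have a uniformly bounded exponential moment. Along a further subsequence they converge, with all their moments, to an infinitely divisible $z_\infty$. We may also assume that $G\to G_\infty$ and $\Pi\hat G\to G^*$.

Restrict (7) to tensors over $F$ of any fixed maximal order and pass to the limit. This gives the matrix hypothesis of Lemma 3.

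In case (a), $G_\infty$ satisfies (i). In case (b), damping only decreases the Lévy measure of each projection, and Lévy measures converge vaguely away from zero. The density bound thus passes to the limit and gives (ii). In case (c), (3) shows that $z_\infty$ has zero fourth cumulants. Its Lévy measure is then zero, and again (ii) holds.

Hence $G^*=G_\infty$, so $\mathcal W_2(\Pi\hat G,G)\to0$. The second part of (7) now gives

$$E_{\hat G}|y-\Pi y|^2\le E_G|y|^2+\eta-E_{\hat G}|\Pi y|^2\to0.$$

Therefore $\mathcal W_2(\hat G,G)\to0$, a contradiction. $\square$

The covariance matrix of $\hat G$ is within $2\varepsilon+\varepsilon^2$ of $B$, so it also estimates $V=I-B$. If the means are $1/K$ apart, each weight and mean is recovered with an error that tends to zero with $\varepsilon$. If also $V\succeq I/K$, the same holds for each discriminant vector.

In cases (a) and (b), suppose (T) holds without the term $-|y|^2/d$, as it does for exponential tails. The restriction to large $d$ can then be removed by appending independent normal coordinates. An absolute exponent should not be expected in Theorem 1: it is impossible for statistical query algorithms, even with normal noise (Diakonikolas et al., 2017).

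The bound $1/2$ in (a) cannot be raised, as an expansion of Cuppens (1975) shows. If $\alpha_1>1/2$, let $\omega$ put mass $\alpha_j/\alpha_1$ at $\mu_j-\mu_1$ for $j>1$. Let $\nu_+$ and $\nu_-$ be the sums of $\omega^{*k}/k$ over odd and even $k\ge1$, respectively. Both have exponential moments, and

$$\log P(t)=\int(e^{it'y}-1-it'y)\,d(\nu_+-\nu_-).$$

Take any other centred $G^*$ with the same weights, and the corresponding $\nu_\pm^*$. With a common normal part, $G$ with Lévy measure $\nu_-+\nu_+^*$ and $G^*$ with Lévy measure $\nu_-^*+\nu_+$ give the same law for $x$. The discriminant space is then not identifiable.

## 4. The rate of convergence

By (2), the real zeros of $\varphi$ do not depend on the noise. Theorem 1 tells us where to look for them.

**Theorem 2.** *Assume (A), (T) and (a). Suppose that either $p=2$, or $\alpha_j\le1/2-1/K$ for all $j$. There is $C=C(p,K)$ such that, for $d\ge C$ and $n\ge d^C$, one can compute from $n$ unlabelled observations, in $n^C$ operations, estimates satisfying*

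$$\max_j\big(|\hat\alpha_j-\alpha_j|+|\hat\mu_j-\mu_j|\big)\le C\sqrt{d/n}$$

*up to relabelling, with probability at least $0.9$. If $V\succeq I/K$, the discriminant vectors $V^{-1}(\mu_j-\mu_k)$ are estimated with the same bound.*

**Proof.** The stochastic $O(\cdot)$ bounds below hold with probability as close to one as needed. Split the sample into three equal parts. Apply Theorem 1 to the first part with a small fixed $\varepsilon$, and work in its sample-standardized coordinates. These change norms by a bounded factor.

Put $\delta_j=\mu_j-\mu_p$. We obtain $\tilde\alpha_j$ and $\tilde\delta_j$ within any prescribed constant of their targets. If $p=2$, set $\tilde\alpha_j=1/2$. Let $W$ be the span of the $\tilde\delta_j$, which has dimension $p-1$.

Let $\theta$ collect the weights and the projections of the $\delta_j$ onto $W$, with true value $\theta_0$ and initial estimate $\tilde\theta$. For $t\in W$ write $v_j(t)=\alpha_je^{it'\delta_j}$ and $P_\theta(t)=\sum_jv_j(t)$. If $\chi$ is the characteristic function of $\mu_p+z$, then on $W$

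$$\varphi=\chi P_{\theta_0},\qquad \nabla\varphi=i\chi\sum_jv_j\delta_j+P_{\theta_0}\nabla\chi. \tag{10}$$

The gradients are taken in $\mathbb R^d$. We have $|\chi(t)|\ge e^{-|t|^2}$ and $|\nabla\chi|\le C$.

We choose finitely many zeros of $P_{\tilde\theta}$. At a zero, the complex numbers $v_j$ are the sides of a closed polygon. Every closed polygon with side lengths $\tilde\alpha_j$ arises in this way, up to rotation, because $\tilde\delta_1,\dots,\tilde\delta_{p-1}$ form a basis of $W$.

For $p\ge3$, take the convex polygon with these sides inscribed in a circle. For each $j<p$, take also the polygon obtained by reflecting $v_j$ and $v_{j+1}$ in the line spanned by their sum. For $p=2$, take the flat polygon $(-1/2,1/2)$. For real $c_j$, these polygons have the property

$$\sum_jc_jv_j=0\ \text{ for all of them}\quad\Longrightarrow\quad c_1=\dots=c_p. \tag{11}$$

For $p=2$ this is clear. Otherwise, a reflection adds a nonzero number to $v_j$ and subtracts it from $v_{j+1}$, which forces $c_j=c_{j+1}$.

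For each polygon choose a zero with phases $t'\tilde\delta_j\in[0,2\pi]$. Include its translates by $2\pi e_l$, where $(e_l)$ is the basis of $W$ dual to $(\tilde\delta_j)_{j<p}$. Call all these points $\tilde t_k$.

The derivative of $\theta\mapsto(P_\theta(\tilde t_k))_k$ at $\tilde\theta$ is injective. Indeed, a variation with $\sum\dot\alpha_j=0$ and $\dot\delta_p=0$ gives

$$\dot P(t)=\sum_j(\dot\alpha_j/\tilde\alpha_j+it'\dot\delta_j)\,v_j(t).$$

Suppose this vanishes at every $\tilde t_k$. Subtracting the values at translated points and using (11) gives $e_l'\dot\delta_j=0$ for all $l,j$. A second use of (11) gives $\dot\alpha=0$.

For $p\ge3$, no chosen polygon is flat, so the derivative of $P_{\tilde\theta}:W\to\mathbb C$ at each $\tilde t_k$ is onto. Up to rotation the parameters range over a compact set. These two derivative properties and (11) therefore hold with uniform constants.

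Fix a small radius $r_0$, and then take $\varepsilon$ much smaller. The ball in $W$ of radius $r_0$ about each $\tilde t_k$ contains a zero of $P_{\theta_0}$. For $p\ge3$ this follows from the inverse function theorem. For $p=2$ the zeros are the solutions of $t'\delta_1\in\pi+2\pi\mathbb Z$.

Let $\hat\varphi$ be the empirical characteristic function of the second part. On these balls $\sup|\hat\varphi-\varphi|=O(n^{-1/2})$, by the maximal inequality for a Lipschitz family of bounded dimension (van der Vaart, 1998, Example 19.7 and Corollary 19.35). Minimize $|\hat\varphi|$ over a grid of mesh $n^{-1/2}$ in each ball. By (10), the minimizers $\hat t_k$ satisfy

$$|P_{\theta_0}(\hat t_k)|=O(n^{-1/2}). \tag{12}$$

On the ball of radius $r_0$ about $\tilde\theta$, the derivative of $\theta\mapsto(P_\theta(\hat t_k))_k$ is within $O(r_0)$ of the injective map above. The map is thus uniformly bi-Lipschitz there. Minimizing its norm over a grid of mesh $n^{-1/2}$ gives $|\hat\theta-\theta_0|=O(n^{-1/2})$.

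The third part estimates each $\nabla\varphi(\hat t_k)$ with error $O(\sqrt{d/n})$. Form the matrix whose columns are the real and imaginary parts of these estimates. By (10) and (12), it is within $O(\sqrt{d/n})$ of the matrix formed from the vectors $i\chi(\hat t_k)\sum_jv_j(\hat t_k)\delta_j$. The latter has its columns in the span of the $\delta_j$. Its $(p-1)$th singular value is bounded below, by the uniform form of (11) with $c_j=u'\delta_j$ and $c_p=0$.

The leading $p-1$ left singular vectors therefore estimate the span of the $\delta_j$ with error $O(\sqrt{d/n})$. This span is close to $W$, so each $\delta_j$ is stably determined by the span and by its projection onto $W$. This gives $\hat\delta_j$, and we put $\hat\mu_j=\bar x+\hat\delta_j-\sum_k\hat\alpha_k\hat\delta_k$.

Finally let $\hat V$ be the sample covariance matrix minus the resulting estimate of $B$. For $\beta=V^{-1}\delta_j$,

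$$\hat V^{-1}\hat\delta_j-\beta=\hat V^{-1}\big(\hat\delta_j-\delta_j-(\hat V-V)\beta\big).$$

By (A), $\|\hat V-V\|=O(d/\sqrt n)$ and $|(\hat V-V)\beta|=O(\sqrt{d/n})$. This proves the last assertion. $\square$

We end with the setting of Peña and Prieto: two equiprobable populations with means $\pm\mu$. In our model no fixed number of moments determines the direction of $\mu$. If $\nu$ has a density bounded below on a ball, adding a small polynomial there produces any small change in the cumulants of orders $2,\dots,k$. A small $\mu$ can thus be exchanged for any other small vector without changing the first $k$ moments of $x$. Nevertheless, the damped fourth cumulant often locates a zero of $\varphi$, and one zero suffices.

**Theorem 3.** *Let the two populations be equiprobable, with means $\pm\mu$ and $|\mu|\ge1/K$. Assume (A) and, for a given $\lambda\ge1$ and $u=\mu/|\mu|$,*

$$\int(u'y)^4\,d\nu_\lambda\le|\mu|^4. \tag{13}$$

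*There is $C=C(K,\lambda)$ such that, for $d\ge C$ and $n\ge d^{14}$, the discriminant direction can be estimated up to sign, with angular error at most $C\sqrt{d/n}$ and probability at least $0.9$. The algorithm takes $Cn^{O(1)}$ operations, with an absolute exponent.*

Condition (T) is not needed here. By (3), condition (13) holds in case (c) with $\lambda=2K^7$. It also holds if the kurtosis coefficient of $u'z$ is at most $3+\Delta^4/16$, where $\Delta$ is the Mahalanobis distance between the means.

**Proof.** Apply Lemma 1 with $m=2$ and $\eta=K^{-4}/4$. Consider the block of $\hat H$ that acts on symmetric matrices. The corresponding block of $H_2(G)$ is the quadratic form $f\mapsto-2(\mu'f\mu)^2$.

Testing at $uu'$ and using (13), the least eigenvalue of the block of $\hat H$ is at most $-|\mu|^4+\eta$. By (4), a corresponding unit eigenmatrix $f$ satisfies

$$2(\mu'f\mu)^2\ge|\mu|^4-2\eta\ge|\mu|^4/2.$$

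Thus $|u'fu|\ge1/2$. Let $W$ be spanned by the eigenvectors of $f$ whose eigenvalues have modulus at least $1/4$. Then $\dim W\le16$, and the projection of $u$ onto $W$ has squared norm at least $1/4$.

Hence $\cos(t'\mu)$ has a zero in $W$ of norm at most $\pi K$. In sample-standardized coordinates there is one of norm at most $4K$. Using fresh data, minimize $|\hat\varphi|$ over a grid of mesh $n^{-1/2}$ in this ball of $W$. As in (12), the minimizer satisfies $|\cos(\hat t'\mu)|=O(n^{-1/2})$.

As in (10), a fresh estimate of $\nabla\varphi(\hat t)$ equals $c\mu+O(\sqrt{d/n})$, where $c$ is complex and $|c|$ is bounded below. Take the longer of its real and imaginary parts and multiply it by the inverse sample covariance matrix. Since $(V+\mu\mu')^{-1}\mu$ is proportional to $V^{-1}\mu$, the last step of the preceding proof gives the stated error. $\square$

## References

Anandkumar, A., Hsu, D., Kakade, S.M., 2012. A method of moments for mixture models and hidden Markov models. Proc. COLT.

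Anderson, J., Goyal, N., Nandi, A., Rademacher, L., 2015. Heavy-tailed independent component analysis. Proc. FOCS.

Anderson, P., Bafna, M., Buhai, R.-D., Kothari, P.K., Steurer, D., 2024. Dimension reduction via sum-of-squares and improved clustering algorithms for non-spherical mixtures. arXiv:2411.12438.

Bakshi, A., Kothari, P.K., Rajendran, G., Tulsiani, M., Vijayaraghavan, A., 2024. Efficient certificates of anti-concentration beyond Gaussians. arXiv:2405.15084.

Belkin, M., Sinha, K., 2010. Polynomial learning of distribution families. Proc. FOCS.

Cardoso, J.-F., 1990. Eigen-structure of the fourth-order cumulant tensor with application to the blind source separation problem. Proc. ICASSP.

Cuppens, R., 1975. Decomposition of Multivariate Probabilities. Academic Press, New York.

Diakonikolas, I., Kane, D.M., Stewart, A., 2017. Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures. Proc. FOCS.

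Fisher, R.A., 1936. The use of multiple measurements in taxonomic problems. Ann. Eugen. 7, 179–188.

Frieze, A., Kannan, R., 1999. Quick approximation to matrices and applications. Combinatorica 19, 175–220.

Goyal, N., Vempala, S., Xiao, Y., 2014. Fourier PCA and robust tensor decomposition. Proc. STOC.

Halgreen, C., 1979. Self-decomposability of the generalized inverse Gaussian and hyperbolic distributions. Z. Wahrsch. Verw. Gebiete 47, 13–17.

Hunter, D.R., Wang, S., Hettmansperger, T.P., 2007. Inference for mixtures of symmetric distributions. Ann. Statist. 35, 224–251.

Kalavasis, A., Kothari, P.K., Li, S., Zampetakis, M., 2026. Learning mixture models via efficient high-dimensional sparse Fourier transforms. arXiv:2601.05157.

Lane, R.G., Bates, R.H.T., 1987. Automatic multidimensional deconvolution. J. Opt. Soc. Amer. A 4, 180–188.

Loperfido, N., 2013. Skewness and the linear discriminant function. Statist. Probab. Lett. 83, 93–99.

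Moitra, A., Valiant, G., 2010. Settling the polynomial learnability of mixtures of Gaussians. Proc. FOCS.

Nussbaum, A.E., 1965. Quasi-analytic vectors. Ark. Mat. 6, 179–191.

Peña, D., Prieto, F.J., 2000. The kurtosis coefficient and the linear discriminant function. Statist. Probab. Lett. 49, 257–261.

Peña, D., Prieto, F.J., Viladomat, J., 2010. Eigenvectors of a kurtosis matrix as interesting directions to reveal cluster structure. J. Multivariate Anal. 101, 1995–2007.

Radojičić, U., Nordhausen, K., Virta, J., 2021. Large-sample properties of unsupervised estimation of the linear discriminant using projection pursuit. Electron. J. Statist. 15, 6677–6739.

Sato, K., 1999. Lévy Processes and Infinitely Divisible Distributions. Cambridge University Press, Cambridge.

Tyler, D.E., Critchley, F., Dümbgen, L., Oja, H., 2009. Invariant co-ordinate selection. J. Roy. Statist. Soc. B 71, 549–592.

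van der Vaart, A.W., 1998. Asymptotic Statistics. Cambridge University Press, Cambridge.

Wang, K., Yan, Y., Díaz, M., 2020. Efficient clustering for stretched mixtures: landscape and optimality. Proc. NeurIPS.
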